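\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\F{{\cal F}}
\def\N{{\cal N}}
\def\B{{\cal B}}
\def\Ec{{\cal E}}
\def\SI{\Sigma}
\def\st{\mbox{ s.t. }}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\halmos}{\hfill $\Box$}
\def\xh{\hat{x}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Convex Regularizer for Simultaneously Structured Models \\
Achieving Robust Recovery \\
at the Optimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

We study the recovery, from linear measurements, of objects that have several structures at once.
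Examples are matrices that are both sparse and of low rank, and tensors that have low rank in several unfoldings.
It is known that a weighted sum of the norms that promote the individual structures needs far more measurements than such a model has parameters.
It has been open whether some other convex regularizer closes this gap.
We show that one does.
The regularizer, called RSN (Restricted Sum of Norms), is obtained by restricting the sum of norms to the model and then taking the convex envelope.
Under a restricted isometry condition, it recovers all elements of the model, whatever their condition numbers, and it is robust to noise and to model error.

Consequently $O(rs + s \log(en/s))$ sub-Gaussian measurements suffice for $n \times n$ matrices of rank $r$ with $s$ nonzero rows and columns, and $O(r^d + nr)$ suffice for tensors of fixed order $d$ and Tucker rank $r$.
Both rates are optimal.
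For tensor trains the number of measurements is polynomial in the order, whereas sums of nuclear norms and the tensor nuclear norm need exponentially many.
These results concern the number of measurements only: the RSN norm is in general hard to compute.

\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse vectors and low-rank matrices can each be recovered at the optimal sampling rate by minimizing a suitable norm.
This section describes the models in which several such structures are present together, recalls what convex methods are known to achieve for them, and states the question that we answer.

\subsection{Simultaneously Structured Models}\label{ssec:models}

Let $H$ be a Euclidean space of dimension $N$ with norm $\nm{\cdot}_2$, and write $[n] = \{1,\ldots,n\}$.
The singular values of a matrix $Z$ are denoted by $\sigma_1(Z) \geq \sigma_2(Z) \geq \cdots$, and the list is continued by zeros.
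The nuclear norm and the tails of $Z$ are
\[
\nm{Z}_* := \sum_{l \geq 1} \sigma_l(Z) , \qquad
\tau(Z,j) := \Big( \sum_{l > j} \sigma_l(Z)^2 \Big)^{1/2} .
\]

By a \textbf{structure} we mean a linear map $L$ from $H$ into a space of matrices such that $\nm{Lx}_F = \nm{x}_2$ for all $x$.
An element $x$ is regarded as simple when $Lx$ has low rank.
This includes sparsity and group sparsity.
Given a partition of the coordinates, let the columns of $Lx$ be the projections of $x$ onto the groups.
These columns are orthogonal, so $\rank Lx$ is the number of active groups and $\nm{Lx}_*$ is the group LASSO norm.

Given structures $L_1 , \ldots , L_K$ and positive integers $r_1 , \ldots , r_K$, define
\[
\SI_t := \{ x \in H : \rank L_i x \leq t r_i \mbox{ for all } i \in [K] \} , \qquad \SI := \SI_1 .
\]
The set $\SI$ is the \textbf{model}, and it is assumed to span $H$.
A sum of $t$ elements of $\SI$ belongs to $\SI_t$.
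Our main examples have the following form.

\begin{definition}\label{def:tensor}
Let $H = \R^{n_1} \otimes \cdots \otimes \R^{n_d}$ with $d \geq 2$.
For $\alpha \subseteq [d]$, let $x_{(\alpha)}$ be the unfolding of $x$ whose rows are indexed by the modes in $\alpha$.
Let $\F$ be a nonempty family of nonempty proper subsets of $[d]$, any two of which are nested or disjoint.
The \textbf{tensor model} with ranks $r_\alpha \geq 1$ and sparsities $s_\nu \in [n_\nu]$ consists of all $x$ such that $\rank x_{(\alpha)} \leq r_\alpha$ for every $\alpha \in \F$, and $x$ has at most $s_\nu$ nonzero slices along every mode $\nu$.
\end{definition}

A tensor model has one structure for each $\alpha \in \F$, and one group structure for each mode with $s_\nu < n_\nu$.
Since $|\F| \leq 2d - 2$, we have $K \leq 3d$.
The choice $d = 2$, $\F = \{ \{1\} \}$ gives the sparse and low-rank matrices.
The family of all singletons gives the Tucker format, the family $\{ [1] , \ldots , [d-1] \}$ gives tensor trains \cite{Oseledets}, and the nonroot nodes of a binary tree on $[d]$ give the hierarchical Tucker format \cite{Grasedyck}.

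The data are $y = Ax + \eta$, where $A : H \rightarrow \R^m$ is linear and $\eta$ is noise.
We call $A$ \textbf{Gaussian} if its entries are independent $N(0,1/m)$ variables.

\begin{definition}\label{def:RIP}
The map $A$ has the \textbf{restricted isometry property (RIP)} of order $t$ with constant $\delta$ if
\begin{equation}\label{eq:RIP}
(1 - \delta) \nm{z}_2^2 \leq \nm{Az}_2^2 \leq (1 + \delta) \nm{z}_2^2
\end{equation}
for all $z \in \SI_t$.
\end{definition}

For the models above, random maps have the RIP once $m$ is roughly the number of parameters \cite{LWB,RSS,FGJR}.
A search over the nonconvex set $\SI$ then recovers $x$ robustly \cite{Bourrier}.
The difficulty is to do as well by minimizing a convex function.

\subsection{Recovery with Sums of Norms}\label{ssec:sums}

The customary regularizer is a weighted sum of the norms $\nm{L_i x}_*$.
Oymak, Jalali, Fazel, Eldar and Hassibi \cite{OJFEH} showed that such a sum gains essentially nothing over the best of its terms; see also \cite{MHWG}.
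Suppose the terms are norms $\nm{\cdot}_{(i)}$ with Euclidean Lipschitz constants $\ell_i$.
Then, for any weights, the recovery of $x$ from Gaussian measurements requires $m$ to be at least of the order
\[
\min_i \frac{ N \nm{x}_{(i)}^2 }{ \ell_i^2 \nm{x}_2^2 } .
\]
Weighted maxima of norms are subject to the same limitation \cite{KSJ}.

For a typical $n \times n$ matrix of rank $r$ with $s$ nonzero rows and columns, this bound is of order $\min\{ s^2 , rn \}$, while the number of parameters is of order $rs$.
A similar quadratic loss occurs in sparse phase retrieval \cite{LV}.
For tensors of order $d$ and side $n$, the bound is at least $n^{\lceil d/2 \rceil}$ for every sum of nuclear norms of unfoldings.
For Tucker rank $r$, Mu, Huang, Wright and Goldfarb \cite{MHWG} obtained the rate $r^{\lfloor d/2 \rfloor} n^{\lceil d/2 \rceil}$ from a balanced unfolding, against $r^d + nr$ for a nonconvex program.
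They left open the existence of a near-optimal convex relaxation for $d \geq 3$.

\subsection{Recovery with Atomic Norms}\label{ssec:atomic}

The \textbf{atomic norm} of a symmetric set of atoms is the gauge of its convex hull \cite{CRPW}.
It was proposed in \cite{OJFEH} to look for atoms that carry all of the structures together.
For sparse and low-rank matrices, Richard, Obozinski and Vert \cite{ROV} used the unit-norm rank-one matrices with sparse factors.
They obtained a nearly optimal rate for recovering a single atom whose nonzero entries have comparable magnitudes.
Their bound deteriorates as the smallest nonzero entry decreases, and it does not cover higher ranks.
For tensors, the unit-norm rank-one atoms give the tensor nuclear norm.
The rate known for this norm at order three and Tucker rank $r$ is $nr^2$ \cite{RYC}.

Traonmilin, Gribonval and Vaiter \cite{TG,TGV} formulated the general problem of finding the best convex regularizer for a given model.
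They observed that nothing is lost when a regularizer is replaced by the atomic norm whose atoms are the points of the model lying in one of its sublevel sets; see \cite[Lemma 4]{TGV}.

\subsection{Motivation and Contributions of the Paper}\label{ssec:mot}

The lower bounds of Section \ref{ssec:sums} concern particular regularizers.
They do not decide whether \textit{some} convex function, chosen without knowledge of $A$, recovers the whole model at the rate of the nonconvex search.
To the best of our knowledge this was unknown both for sparse and low-rank matrices and for low-rank tensors.

We answer the question with the following function:
\begin{equation}\label{eq:RSN}
h(z) := \sum_{i=1}^K \frac{ \nm{L_i z}_* }{ \sqrt{r_i} } , \qquad
R(x) := \inf \Big\{ \sum_p h(z_p) : x = \sum_p z_p , \; z_p \in \SI \Big\} ,
\end{equation}
where the sums over $p$ are finite.
We call $R$ the RSN norm, for Restricted Sum of Norms.
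It is finite, subadditive and absolutely homogeneous.
Moreover $R \geq h$, with equality on $\SI$, so $R$ is indeed a norm.
The passage from $h$ to $R$ is the operation of \cite{TG,TGV}, which was known never to hurt.
Our finding is that, when applied to a sum of norms, it removes the entire gap.

The contributions are as follows.
\begin{itemize}
\item The RIP alone does not guarantee that a good convex regularizer exists, and three natural atomic norms miss the optimal rate by a wide margin.
\item If the structures can be truncated jointly, then the RIP implies robust recovery by RSN, with constants that do not depend on the ranks or on the dimension.
Every tensor model has this truncation property.
\item RSN attains the optimal sampling rate for sparse and low-rank matrices, and for Tucker, tensor train and hierarchical Tucker tensors of fixed order.
It also solves sparse phase retrieval from $O(s \log(en/s))$ measurements.
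\end{itemize}

\section{Main Theoretical Results}\label{sec:main}

Section \ref{ssec:lack} contains the negative results.
The truncation property is introduced in Section \ref{ssec:trunc}.
Robust recovery by RSN is the subject of Section \ref{ssec:robust}, and the penalized form used in regression is treated in Section \ref{ssec:pen}.

\subsection{Lack of Recovery for General Cones and for Standard Atomic Norms}\label{ssec:lack}

We say that a function $f$ \textbf{recovers} $x$ if $x$ is the unique minimizer of $f(z)$ subject to $Az = Ax$.
The first theorem shows that our question has no soft answer valid for all cones.

\begin{theorem}\label{thm:cone}
Let $N \geq 2$, let ${\cal C}$ consist of all scalar multiples of the vectors $( \pm 2^{-1} , \ldots , \pm 2^{-N} )$, and let $A$ be Gaussian.
\begin{enumerate}
\item For every $t$ and $\delta > 0$ there is a constant $c(t,\delta)$ such that, if $m \geq c(t,\delta) \log N$, then with probability at least $1 - 1/N$ the inequalities \eqref{eq:RIP} hold for all sums of $t$ elements of ${\cal C}$.
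\item For every convex $f : \R^N \rightarrow \R$ there is an $x \in {\cal C}$ such that, if $m \leq N/4$, then $f$ recovers $x$ with probability at most $e^{-(N-1)/8}$.
\end{enumerate}
\end{theorem}

\textbf{Proof:}
Let $z$ be a sum of $t$ elements of ${\cal C}$.
Divide the coordinates into at most $2^t$ classes according to the signs of the $t$ summands.
Within a class, $z_j$ is a fixed multiple of $2^{-j}$.
Hence $\nm{z}_1 \leq 2^{t+1} \nm{z}_\infty$, and
\[
\big| \nm{Az}_2^2 - \nm{z}_2^2 \big| \leq 4^{t+1} \nm{z}_2^2 \, \max_{j,k} | (A^\top A - I)_{jk} | .
\]
Bernstein's inequality and a union bound give the first claim.

For the second claim, let $x$ maximize $f$ over the vertices of the box $\prod_j [-2^{-j} , 2^{-j}]$.
Then $f \leq f(x)$ on the box.
So recovery fails whenever $\ker A$ contains a nonzero point of the orthant of directions that lead from $x$ into the box.
By Wendel's formula \cite{Wendel}, the probability that it contains no such point is $2^{-(N-1)} \sum_{j < m} \binom{N-1}{j}$.
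By Hoeffding's inequality this is at most $e^{-(N-1)/8}$.
\halmos

Next we rule out the obvious candidates for tensor models.

\begin{theorem}\label{thm:atomic}
Let $A$ be Gaussian.
\begin{enumerate}
\item Consider a tensor model with all $r_\alpha , s_\nu \geq 2$.
If $m < N$, then almost surely the atomic norm of $\{ z \in \SI : \nm{z}_2 = 1 \}$ does not recover $e_1 \otimes \cdots \otimes e_1$.
\item Let $s \geq 2$.
If $m < n$, then almost surely the atomic norm of the matrices $uv^\top$, with $u , v \in \R^n$ of unit norm and $s$-sparse, does not recover $e_1 e_1^\top$.
\item Let $d$ be even and $r \leq n$.
There is a tensor train of order $d$, side $n$ and ranks at most $r$ which, if $m < r^{d/2}/200$, the tensor nuclear norm recovers with probability at most $2 e^{-m/50}$.
\end{enumerate}
\end{theorem}

\textbf{Proof:}
In each case let $f$ be the norm and $x$ the signal.
In the first two cases $f \geq \nm{\cdot}_2$, with equality on multiples of atoms.
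If $x$ is a minimizer, then $A^\top v \in \partial f(x)$ for some $v$.
Let $e_\omega$ be a coordinate tensor such that $x + t e_\omega$ is a multiple of an atom for all real $t$.
Differentiating $f(x + t e_\omega) = \nm{x + t e_\omega}_2$ at $t = 0$ gives $(A^\top v)_\omega = x_\omega$.
This applies to all $N$ coordinates in the first case, and to the $n$ coordinates of the first row in the second.
Thus a fixed nonzero vector lies in the row space of a Gaussian matrix with fewer rows than columns.
This event has probability zero.

In the third case let $x$ be the tensor product of $d/2$ copies of $\sum_{j \leq r} e_j \otimes e_j$.
Its tensor train ranks alternate between $r$ and $1$.
Its inner product with any unit rank-one tensor is at most one, so $f(x) \geq \nm{x}_2^2 = r^{d/2}$.
Fix $2m$ coordinates.
With probability at least $1 - 2e^{-m/50}$, the corresponding $m \times 2m$ submatrix of $A$ has least singular value at least $1/5$, and $\nm{Ax}_2 \leq 2 \nm{x}_2$; see \cite[Corollary 5.35]{Vershynin}.
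There is then a $z$ supported on these coordinates with $Az = Ax$ and $\nm{z}_2 \leq 10 r^{d/4}$.
It satisfies
\[
f(z) \leq \nm{z}_1 \leq \sqrt{200 m} \; r^{d/4} < r^{d/2} \leq f(x) ,
\]
so $x$ is not a minimizer.
\halmos

\subsection{Truncation Property of Tensor Models}\label{ssec:trunc}

Our one hypothesis says that an element which is nearly simple for each structure separately is close to an element which is simple for all of them.

\begin{definition}\label{def:trunc}
The structures $L_1 , \ldots , L_K$ have the \textbf{truncation property} with constant $\kappa \geq 1$ if, for every $x \in H$ and all integers $j_1 , \ldots , j_K \geq 0$, there is an $x' \in H$ such that
\[
\rank L_i x' \leq j_i \mbox{ for all } i , \qquad
\nm{x - x'}_2 \leq \kappa \sum_{i=1}^K \tau( L_i x , j_i ) .
\]
\end{definition}

Apart from the sparsity constraints, the next statement is the known error bound for the higher-order and hierarchical singular value decompositions \cite{DDV,Grasedyck,Oseledets}.

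\begin{lemma}\label{lem:trunc}
The structures of a tensor model have the truncation property with $\kappa = 1$.
\end{lemma}

\textbf{Proof:}
For $\alpha \in \F$, let $P_\alpha$ act on the modes in $\alpha$ as the orthogonal projection onto the $j_\alpha$ leading left singular vectors of $x_{(\alpha)}$.
For a mode $\nu$ that carries a group structure, let $S_\nu$ be the coordinate projection onto the $j_\nu$ slices of $x$ with the largest norms.
Each of these projections moves $x$ by exactly the corresponding tail.
Obtain $x'$ from $x$ by applying the $P_\alpha$ in order of nonincreasing $|\alpha|$, and then the $S_\nu$.

Once $P_\alpha$ has been applied, the $\alpha$-unfolding has rank at most $j_\alpha$.
Each later projection acts on a set of modes contained in $\alpha$ or disjoint from $\alpha$.
It therefore multiplies this unfolding on the left or on the right, and does not raise its rank.
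The $S_\nu$ commute, so the sparsity constraints hold as well.
Finally, $\nm{x - Pz}_2 \leq \nm{x - Px}_2 + \nm{x - z}_2$ for every orthogonal projection $P$, and the error bound follows by induction.
\halmos

\subsection{Robust Recovery of the RSN Formulation}\label{ssec:robust}

Suppose that $y = Ax + \eta$ with $\nm{\eta}_2 \leq \epsilon$.
The RSN estimate is any
\begin{equation}\label{eq:prog}
\xh \in \argmin_z R(z) \st \nm{Az - y}_2 \leq \epsilon .
\end{equation}
The signal need not lie in the model.
Its model error is measured by
\[
\Ec(x) := \min_{\theta \in \SI} R(x - \theta) .
\]

\begin{theorem}\label{thm:main}
Suppose the structures have the truncation property with constant $\kappa$.
Let $b \geq 1$ be an integer, and suppose that $A$ has the RIP of order $2b + 8$ with
\begin{equation}\label{eq:cond}
\delta < \frac{b}{ b + 144 \kappa^2 K^2 } .
\end{equation}
Then $\gamma := \sqrt{1 - \delta} - 12 \kappa K \sqrt{\delta/b}$ is positive, and for all $x \in H$ and all $\eta$ with $\nm{\eta}_2 \leq \epsilon$,
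\begin{equation}\label{eq:bound}
\nm{\xh - x}_2 \leq \frac{ 48 \kappa \sqrt{\delta/b} }{\gamma} \, \Ec(x) + \frac{2}{\gamma} \, \epsilon .
\end{equation}
In particular, $R$ recovers every element of $\SI$.
\end{theorem}

A convenient special case is the RIP of order $10$ with $\delta \leq (36 \kappa K)^{-2}$.
Then $\gamma > 0.66$, and \eqref{eq:bound} gives
\begin{equation}\label{eq:simple}
\nm{\xh - x}_2 \leq 3 \Ec(x) + 4 \epsilon .
\end{equation}
For $k$-sparse vectors we have $K = 1$ and $R = \nm{\cdot}_1 / \sqrt{k}$, so \eqref{eq:simple} has the form of the classical error bound for $\ell_1$-norm minimization.

Quadratic measurements are better handled with the $\ell_1$-norm on $\R^m$, as in \cite{CCG}.
The following variant covers that case.

\begin{theorem}\label{thm:l1}
Suppose the structures have the truncation property with constant $\kappa$, and that for some integer $b \geq 1$,
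\[
c_- \nm{z}_2 \leq \nm{Az}_1 \leq c_+ \nm{z}_2 \mbox{ for all } z \in \SI_{2b+8} , \qquad
\gamma := c_- - \frac{ 17 \kappa K c_+ }{ \sqrt{b} } > 0 .
\]
If $\nm{\eta}_1 \leq \epsilon$ and $\xh$ minimizes $R(z)$ subject to $\nm{Az - y}_1 \leq \epsilon$, then
\[
\nm{\xh - x}_2 \leq \frac{ 68 \kappa c_+ }{ \gamma \sqrt{b} } \, \Ec(x) + \frac{2}{\gamma} \, \epsilon .
\]
\end{theorem}

Both theorems are proved in the appendix, in three steps.
First, the truncation property is applied to $\beta \theta + z$ with $\theta \in \SI$ and $\beta \rightarrow \infty$.
This yields a truncation property for the ranks that $z$ has \textit{in addition to} those of $\theta$.
Second, each summand $z_p$ in \eqref{eq:RSN} is split into pieces whose additional ranks decrease geometrically.
Third, sampling these pieces expresses the error $\xh - x$ as the mean of a random element of $\SI_{b+5}$ with controlled variance.
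The restriction $z_p \in \SI$ enters in the second step.
Without it there would be pieces of large rank, to which the RIP does not apply.

\subsection{Error Bound for the Penalized Formulation}\label{ssec:pen}

When the noise is random, the bound $\nm{\eta}_2 \leq \epsilon$ is wasteful, because only a small part of $\eta$ is correlated with the model.
This part is measured by
\[
\omega := \sup \{ \ip{\eta}{Az} : z \in \SI_6 , \; \nm{z}_2 \leq 1 \} .
\]

\begin{theorem}\label{thm:pen}
Suppose the structures have the truncation property with constant $\kappa$, and that $A$ has the RIP of order $10$ with $\delta \leq (36 \kappa K)^{-2}$.
Let $x \in \SI$, and let $\lambda > 0$ satisfy $\lambda \geq 24 \kappa \omega$.
Then every minimizer $\xh$ of $\frac12 \nm{y - Az}_2^2 + \lambda R(z)$ satisfies $\nm{\xh - x}_2 \leq 5 K \lambda$.
\end{theorem}

This proof is also given in the appendix.

\section{Examples}\label{sec:ex}

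We now convert the conditions of Section \ref{sec:main} into numbers of measurements, first for tensor models and then for sparse phase retrieval.

\subsection{Sampling Rate of RSN for Tensor Models}\label{ssec:rate}

Adjoin to $\F$ the root $[d]$, with $r_{[d]} := 1$.
The \textbf{children} of a set $\alpha$ in this family are the maximal members of $\F$ strictly contained in $\alpha$.
The \textbf{free modes} of $\alpha$ are those of its elements that lie in no child.
Define
\[
p_\alpha := r_\alpha \prod_{\alpha' \text{ child of } \alpha} r_{\alpha'} \prod_{\nu \text{ free in } \alpha} s_\nu , \qquad
D := \sum_{\alpha \in \F \cup \{ [d] \}} p_\alpha + \sum_{\nu=1}^d s_\nu \log \frac{e n_\nu}{s_\nu} .
\]
The first sum in $D$ counts continuous parameters, and the second accounts for the choice of supports.
For an integer $t \geq 1$, the set $\SI_t$ is the tensor model with ranks $t r_\alpha$, $\alpha \in \F$, and sparsities $\min\{ t s_\nu , n_\nu \}$.
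Let $D_t$ be its value of $D$, and let $\B_t := \{ z \in \SI_t : \nm{z}_2 \leq 1 \}$.
The following covering argument is of a standard type; compare \cite{RSS}.

\begin{lemma}\label{lem:net}
There is a set $\N_t \subseteq \B_t$ such that $\log |\N_t| \leq D_t \log(600 d)$ and $\B_t \subseteq \N_t + \frac{1}{100} \conv \B_t$.
\end{lemma}

\textbf{Proof:}
It is enough to treat $t = 1$.
Choose sets $J_\nu \subseteq [n_\nu]$ of size $s_\nu$, and let $I_{J_\nu} : \R^{s_\nu} \rightarrow \R^{n_\nu}$ be the coordinate embeddings.
Given matrices $G_\alpha$ of size $(p_\alpha / r_\alpha) \times r_\alpha$, define recursively
\[
M_\alpha := C_\alpha G_\alpha , \qquad
C_\alpha := \bigotimes_{\alpha' \text{ child of } \alpha} M_{\alpha'} \otimes \bigotimes_{\nu \text{ free in } \alpha} I_{J_\nu} ,
\]
and put $\Phi_J(G) := M_{[d]} \in H$.
The map $\Phi_J$ is linear in each $G_\alpha$.
Its value is supported on $\prod_\nu J_\nu$, and the columns of its $\alpha$-unfolding lie in the range of $M_\alpha$.
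Therefore $\Phi_J(G) \in \B_1$ if every $G_\alpha$ has operator norm at most one.

Every $z \in \B_1$ arises in this way.
Choose $J$ to contain its support, and put $M_{[d]} = z$.
For $\alpha \in \F$, let $M_\alpha$ consist of an orthonormal basis for the column space of $z_{(\alpha)}$, padded with zero columns.
The projection $C_\alpha C_\alpha^\top$ fixes the columns of $z_{(\alpha)}$, because each of its tensor factors fixes $z$.
So we may take $G_\alpha = C_\alpha^\top M_\alpha$.

Now let each $G_\alpha$ range over a $1/(200d)$-net of the unit ball of the operator norm, of size at most $(600d)^{p_\alpha}$.
Let $J$ range over all choices, and let $\N_1$ be the resulting set of tensors.
There are at most $2d$ matrices $G_\alpha$.
Replacing them one at a time by net points changes $\Phi_J(G)$ each time by an element of $\B_1/(200d)$.
\halmos

The lemma implies that, for every seminorm $f$ and every bilinear form $F$,
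\begin{equation}\label{eq:netsup}
\sup_{\B_t} f \leq \frac{100}{99} \max_{\N_t} f , \qquad
\sup_{\B_t \times \B_t} |F| \leq \frac{100}{98} \max_{\N_t \times \N_t} |F| .
\end{equation}

\begin{theorem}\label{thm:random}
Consider a tensor model, and let $\xi \in (0,1/2)$.
Let the entries of $\sqrt{m} A$ be independent copies of a sub-Gaussian variable with mean zero and variance one.
There is a constant $C$, depending only on that variable, such that if
\begin{equation}\label{eq:m}
m \geq C d^4 \big( D_{10} \log d + \log(1/\xi) \big) ,
\end{equation}
then with probability at least $1 - \xi$ the map $A$ has the following two properties.
\begin{enumerate}
\item The bound \eqref{eq:simple} holds for all $x \in H$, all $\epsilon \geq 0$ and all $\eta$ with $\nm{\eta}_2 \leq \epsilon$.
\item Let $\eta \sim N(0, \varsigma^2 I)$, and put $\lambda = 48 \varsigma ( D_6 \log(600d) + \log(2/\xi) )^{1/2}$.
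With probability at least $1 - \xi$ over $\eta$, the penalized estimate satisfies $\nm{\xh - x}_2 \leq 15 d \lambda$ for all $x \in \SI$.
\end{enumerate}
\end{theorem}

\textbf{Proof:}
Put $\delta = (108 d)^{-2}$ and $F(z,z') = \ip{Az}{Az'} - \ip{z}{z'}$.
For fixed $z , z' \in \B_{10}$, the number $F(z,z')$ is an average of $m$ independent centered sub-exponential variables.
By Bernstein's inequality \cite[Proposition 5.16]{Vershynin}, $|F(z,z')| > \delta/2$ with probability at most $2 e^{-c \delta^2 m}$.
A union bound over $\N_{10} \times \N_{10}$ and \eqref{eq:netsup} show that, under \eqref{eq:m}, the RIP of order $10$ holds with constant $\delta$ with probability at least $1 - \xi$.
Since $\kappa = 1$ and $K \leq 3d$, the first property follows from Theorem \ref{thm:main}.

For $z \in \N_6$, the variable $\ip{\eta}{Az}$ is Gaussian with variance at most $(1+\delta) \varsigma^2$.
By a union bound and \eqref{eq:netsup}, $\omega \leq 2 \varsigma ( \log(2|\N_6|/\xi) )^{1/2}$ with probability at least $1 - \xi$.
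The second property now follows from Theorem \ref{thm:pen}.
\halmos

Table \ref{tab:rates} lists the main cases.
No assumption is made on the singular values of the signal or on the sizes of its nonzero entries.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Model & Sums of norms need & $D_{10}$ is at most & Any decoder needs \\
\hline
Sparse and low-rank & $\min\{ s^2 , rn \}$ & $rs + s \log(en/s)$ & $rs$ \\
Tucker & $n^{\lceil d/2 \rceil}$ & $(10r)^d + dnr$ & $r^d + nr$ \\
Tensor train & $n^{\lceil d/2 \rceil}$ & $dnr^2$ & $nr^2$ \\
Hierarchical Tucker & $n^{\lceil d/2 \rceil}$ & $d(r^3 + nr)$ & $r^3 + nr$ \\
\hline
\end{tabular}
\end{center}
\caption{Numbers of measurements up to absolute constants, for side $n$ and all ranks equal to $r$.
In the first row $r \leq s \leq n$; in the others $r \leq n$ and $d \geq 3$.
RSN succeeds with $O(D_{10} \, d^4 \log d)$ measurements.}
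\label{tab:rates}
\end{table}

The last column holds because $A$ must be injective on every subspace contained in $\SI$.
For matrices, take those supported on a fixed $s \times r$ block.
For tensors, use a block of shape $n \times r$, together with $r \times \cdots \times r$ (Tucker), $r \times n \times r$ (tensor train), or $r \times r \times r$ (hierarchical Tucker), with any remaining sides equal to one.

The term $s \log(en/s)$ is also necessary for robust recovery with these maps $A$.
The model contains $\exp(c s \log(en/s))$ unit matrices at mutual distance at least $1/2$, each with a single $s$-sparse column.
If some decoder has error at most $4 \epsilon$ on $\SI$, their images are at mutual distance at least $1/8$.
By Markov's inequality, with probability at least $1/2$, half of the images have norm at most $2$.
A comparison of volumes then gives $m \geq c' s \log(en/s)$.

Thus, for fixed $d$, the sampling rate of RSN is optimal in every row.
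In the last two rows it is optimal up to a polynomial in $d$.
A sum of $r$ rank-one tensors has rank at most $r$ in every unfolding, so the last row also covers tensors of CP rank $r$, and for fixed $d$ it is optimal for them when $r^2 \leq n$.
For fixed $d$ and $\xi$, the squared error of the penalized estimate is $O(\varsigma^2 D)$.
For sparse and low-rank matrices this agrees with the minimax denoising rate found in \cite{YMB}.

\subsection{Sparse Phase Retrieval by RSN}\label{ssec:phase}

Let $H$ be the space of symmetric $n \times n$ matrices, and let $2 \leq s \leq n$.
Take two structures: the matrix itself with $r_1 = 1$, and its partition into rows with $r_2 = s$.
Then $\SI$ consists of the matrices $\pm u u^\top$ with $u$ being $s$-sparse, and it spans $H$.

\begin{theorem}\label{thm:phase}
Let $g_1 , \ldots , g_{2m}$ be independent standard Gaussian vectors in $\R^n$.
There are absolute constants $C , c > 0$ such that, if $m \geq C s \log(en/s)$, the following holds with probability at least $1 - e^{-cm}$.
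For every $s$-sparse $u$, the matrix $uu^\top$ is the unique minimizer of $R(Z)$ subject to $g_l^\top Z g_l = \ip{g_l}{u}^2$ for all $l \in [2m]$.
\end{theorem}

\textbf{Proof:}
Given a symmetric $Z$, let $P$ project onto the eigenvectors of its $j_1$ eigenvalues of largest modulus, and let $S$ project onto the coordinates of its $j_2$ largest rows.
Then
\[
\nm{Z - SPZPS}_F \leq \nm{Z - PZP}_F + 2 \nm{Z - SZ}_F .
\]
So the truncation property holds with $\kappa = 2$.

As in \cite{CCG}, we take differences of measurements.
The vectors $p_l = (g_{2l-1} + g_{2l})/\sqrt2$ and $q_l = (g_{2l-1} - g_{2l})/\sqrt2$ are independent and standard Gaussian.
Put $(AZ)_l = p_l^\top Z q_l / m$.
For symmetric $Z$ this equals $( g_{2l-1}^\top Z g_{2l-1} - g_{2l}^\top Z g_{2l} )/(2m)$, so it is enough to show that $R$ recovers $\SI$ from $A$.

On all $n \times n$ matrices define the seminorms $f(Z) = \nm{AZ}_1$ and $\bar f(Z) = \E f(Z)$.
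Since $\bar f(Z) = \sqrt{2/\pi} \, \E \nm{Z q_1}_2$, the singular value decomposition and Jensen's inequality give $(2/\pi) \nm{Z}_F \leq \bar f(Z) \leq \nm{Z}_F$.
Also, $p_1^\top Z q_1$ has sub-exponential norm $O(\nm{Z}_F)$.

Fix an integer $b > 150^2$ and put $t = 2b + 8$.
Take $\B_t$ and $\N_t$ from Lemma \ref{lem:net}, for the model of all rank-one matrices with at most $s$ nonzero rows and columns.
Then $\log |\N_t| = O(s \log(en/s))$.
By Bernstein's inequality, $|f - \bar f| \leq 0.05$ on $\N_t$ with the stated probability.
On this event \eqref{eq:netsup} gives $f \leq 1.1$ on $\B_t$.
For a unit matrix $Z \in \B_t$, passing to a net point and back gives
\[
f(Z) \geq \bar f(Z) - 0.01 - 0.05 - 0.011 > 1/2 .
\]
Hence Theorem \ref{thm:l1} applies with $c_- = 1/2$, $c_+ = 1.1$ and $\kappa = K = 2$.
\halmos

\section{Discussion and Concluding Remarks}

We have shown that the gap between convex and nonconvex recovery of sparse low-rank matrices and of low-rank tensors is not caused by convexity.
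The usual sum of norms already has suitable values on the model.
Its defect is that it is too small away from the model, and the largest convex function with the same values on the model attains the optimal sampling rate.
By Theorem \ref{thm:cone}, this conclusion depends on the form of the model, and not merely on the RIP.

The papers \cite{OJFEH,MHWG} were also interested in relaxations that can be solved efficiently, and we do not provide one.
For the Tucker model with all ranks equal to one, $R$ is a multiple of the tensor nuclear norm, which is NP-hard to compute \cite{FL}.
There is also evidence from low-degree polynomials that efficient tensor regression needs about $n^{d/2}$ samples \cite{LZ}.
Our results show that no lower bound of this kind holds for the class of all convex regularizers.

Several questions remain.
The norm $R$ depends on upper bounds for the ranks and sparsities, and we have not constructed one norm that serves for all of them.
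The factor $d^4 \log d$ in \eqref{eq:m} and the order $10$ of the RIP have not been optimized.
Finally, for tensors of CP rank $r \gg \sqrt{n}$ our bound exceeds the number of parameters, and the optimal rate for convex recovery is not determined here.

\section*{Appendix: Proofs of Theorems \ref{thm:main}, \ref{thm:l1} and \ref{thm:pen}}

Fix $\theta \in \SI$.
Let $U_i$ and $V_i$ be the orthogonal projections onto the column space and the row space of $L_i \theta$.
Let $E_i$ be the polar factor of $L_i \theta$, that is, the matrix obtained by replacing its nonzero singular values by one.
Define
\[
Q_i z := (I - U_i) (L_i z) (I - V_i) , \qquad
a := \sum_{i=1}^K \frac{ L_i^* E_i }{ \sqrt{r_i} } .
\]
The matrix $E_i$ has operator norm at most one and Frobenius norm at most $\sqrt{r_i}$.
Therefore
\begin{equation}\label{eq:a}
\nm{a}_2 \leq K , \qquad \ip{a}{\theta} = h(\theta) = R(\theta) , \qquad |\ip{a}{v}| \leq h(v) \leq R(v) \mbox{ for all } v \in H .
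\end{equation}
If $F_i$ is the polar factor of $Q_i z$, then $E_i + F_i$ has operator norm at most one.
Hence $\nm{L_i z}_* \geq \ip{E_i + F_i}{L_i z} = \ip{E_i}{L_i z} + \nm{Q_i z}_*$, and so
\begin{equation}\label{eq:decomp}
\sum_{i=1}^K \frac{ \nm{Q_i z}_* }{ \sqrt{r_i} } \leq h(z) - \ip{a}{z} \quad \mbox{for all } z \in H .
\end{equation}

For real $t \geq 0$, let
\[
T_t := \{ z \in H : \rank Q_i z \leq t r_i \mbox{ for all } i \in [K] \} .
\]
These sets are closed, invariant under scalar multiplication, and increasing in $t$.
They satisfy
\begin{equation}\label{eq:T}
\theta \in T_0 , \qquad \SI \subseteq T_1 , \qquad T_t + T_{t'} \subseteq T_{t+t'} , \qquad T_t \subseteq \SI_{t+2} .
\end{equation}
The last inclusion holds because $L_i z - Q_i z = U_i L_i z + (I - U_i)(L_i z) V_i$ has rank at most $2 r_i$.

The first step transfers the truncation property to the sets $T_t$.
Distances are Euclidean.

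\begin{lemma}\label{lem:blow}
For every $z \in H$ and $t \geq 0$,
\[
\dist(z, T_t) \leq \kappa \sum_{i=1}^K \tau( Q_i z , \lfloor t r_i \rfloor ) .
\]
\end{lemma}

\textbf{Proof:}
Let $\rho_i = \rank L_i \theta$.
We first show that, if $z_\beta \rightarrow z$ along a sequence $\beta \rightarrow \infty$, then
\begin{equation}\label{eq:limit}
\sigma_{\rho_i + l} \big( L_i ( \beta \theta + z_\beta ) \big) \rightarrow \sigma_l ( Q_i z ) \quad \mbox{for all } l \geq 1 .
\end{equation}
This is clear if $\rho_i = 0$.
Otherwise use singular bases of $L_i \theta$, and let $\Lambda$ be the diagonal matrix of its nonzero singular values.
Let $Z_{jk}$ be the corresponding blocks of $L_i z_\beta$, and put $B = \beta \Lambda + Z_{11}$.
For large $\beta$,
\[
L_i ( \beta \theta + z_\beta ) =
\begin{bmatrix} I & 0 \\ Z_{21} B^{-1} & I \end{bmatrix}
\begin{bmatrix} B & 0 \\ 0 & Z_{22} - Z_{21} B^{-1} Z_{12} \end{bmatrix}
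\begin{bmatrix} I & B^{-1} Z_{12} \\ 0 & I \end{bmatrix} .
\]
Since $B^{-1} \rightarrow 0$, the outer factors tend to the identity, and they change each singular value by a factor that tends to one.
In the middle factor, the $\rho_i$ singular values of $B$ tend to infinity, and those of the other block tend to those of $Q_i z$.
This proves \eqref{eq:limit}.

Put $j_i = \lfloor t r_i \rfloor$.
Apply the truncation property to $\beta \theta + z$ with the indices $\rho_i + j_i$, and write the resulting element as $\beta \theta + z'_\beta$.
Then
\[
\nm{z - z'_\beta}_2 \leq \kappa \sum_i \tau \big( L_i(\beta \theta + z) , \rho_i + j_i \big) .
\]
By \eqref{eq:limit}, the right side converges to $\kappa \sum_i \tau(Q_i z , j_i)$.
So $z'_\beta$ converges along a subsequence to some $z'$ within this distance of $z$.
Since $L_i(\beta \theta + z'_\beta)$ has rank at most $\rho_i + j_i$, a second use of \eqref{eq:limit} gives $\sigma_{j_i + 1}(Q_i z') = 0$ for all $i$.
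Thus $z' \in T_t$.
\halmos

For the second step, put $t_l := 3 \cdot 2^{-l}$ for $l \geq 1$, so that $\sum_l t_l = 3$.
Define
\[
W(v) := \inf \Big\{ \sum_{l,p} \sqrt{t_l} \, \nm{u_{l,p}}_2 : v = v_0 + \sum_{l,p} u_{l,p} , \; v_0 \in T_0 , \; u_{l,p} \in T_{t_l} \Big\} ,
\]
where the sums are finite.
The function $W$ is subadditive and absolutely homogeneous, and it vanishes on the subspace $T_0$.
The summation over scales in the next proof is a form of Stechkin's inequality from nonlinear approximation \cite{DeVore}.

\begin{lemma}\label{lem:W}
For every $v \in H$, we have $W(v) \leq 12 \kappa \, ( R(v) - \ip{a}{v} )$.
\end{lemma}

\textbf{Proof:}
Suppose first that $z \in \SI$.
For $l \geq 0$, let $z^l$ be a nearest point to $z$ in $T_{2^{-l}}$, and let $\Delta_l = \nm{z - z^l}_2$.
The numbers $\Delta_l$ are nondecreasing, and $z^0 = z$ by \eqref{eq:T}.
Choose $l_0$ such that $2^{-l_0} r_i < 1$ for all $i$.
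Then $z^{l_0} \in T_0$, and
\[
z = z^{l_0} + \sum_{l=1}^{l_0} ( z^{l-1} - z^l ) , \qquad
z^{l-1} - z^l \in T_{t_l} , \qquad \nm{ z^{l-1} - z^l }_2 \leq 2 \Delta_l .
\]
By Lemma \ref{lem:blow},
\begin{equation}\label{eq:W1}
W(z) \leq 2 \sqrt3 \, \kappa \sum_{i=1}^K \sum_{l \geq 1} 2^{-l/2} \, \tau( Q_i z , \lfloor 2^{-l} r_i \rfloor ) .
\end{equation}

Let $Z$ be any matrix, with singular values $\sigma_k$, and let $r \geq 1$.
The sequence of singular values equals $\sum_k (\sigma_k - \sigma_{k+1}) {\bf 1}_{[k]}$.
So the triangle inequality gives
\[
\tau( Z , \lfloor 2^{-l} r \rfloor ) \leq \sum_{k > 2^{-l} r} ( \sigma_k - \sigma_{k+1} ) \sqrt{k} .
\]
For fixed $k$, the sum of $2^{-l/2}$ over those $l$ with $2^{-l} < k/r$ is at most $(2 + \sqrt2) \sqrt{k/r}$.
Consequently
\[
\sum_{l \geq 1} 2^{-l/2} \, \tau( Z , \lfloor 2^{-l} r \rfloor )
\leq \frac{2 + \sqrt2}{\sqrt{r}} \sum_k k ( \sigma_k - \sigma_{k+1} )
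= (2 + \sqrt2) \frac{ \nm{Z}_* }{ \sqrt{r} } .
\]
Insert this into \eqref{eq:W1}, and use \eqref{eq:decomp} and $2 \sqrt3 (2 + \sqrt2) < 12$.
The result is
\[
W(z) \leq 12 \kappa \, ( h(z) - \ip{a}{z} ) \quad \mbox{for all } z \in \SI .
\]
For a general $v = \sum_p z_p$ with $z_p \in \SI$, add these inequalities and take the infimum over all such decompositions.
\halmos

The third step uses Maurey's empirical method \cite{Pisier}, which has been used before to extend restricted eigenvalue bounds beyond sparse vectors \cite{RZ,Oliveira}.
We sample each scale separately, so that the ranks are bounded with certainty.

\begin{lemma}\label{lem:maurey}
Let $e \in H$, $w > W(e)$ and $b \geq 1$.
There is a random vector $X$, taking finitely many values in $T_{b+3}$, such that $\E X = e$ and $\E \nm{X - e}_2^2 \leq w^2 / b$.
\end{lemma}

\textbf{Proof:}
Choose a representation $e = v_0 + \sum_{l,p} u_{l,p}$ of cost $w_0 \leq w$, and discard the terms $u_{l,p}$ that are zero.
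If none remain, take $X = e$.
Otherwise put $\mu_l = \sum_p \nm{u_{l,p}}_2$ for each $l$ that occurs, so that $w_0 = \sum_l \sqrt{t_l} \, \mu_l$.
Let $\zeta_l$ equal $\mu_l u_{l,p} / \nm{u_{l,p}}_2$ with probability $\nm{u_{l,p}}_2 / \mu_l$.
Then $\zeta_l \in T_{t_l}$, $\nm{\zeta_l}_2 = \mu_l$ and $\E \zeta_l = \sum_p u_{l,p}$.

Let $\bar\zeta_l$ be the average of
\[
k_l := \Big\lceil \frac{ b \mu_l }{ w_0 \sqrt{t_l} } \Big\rceil
\]
copies of $\zeta_l$, with all copies at all scales independent.
Put $X = v_0 + \sum_l \bar\zeta_l$, so that $\E X = e$.
Since $\sum_l k_l t_l \leq b + \sum_l t_l \leq b + 3$, it follows from \eqref{eq:T} that $X \in T_{b+3}$.
Finally,
\[
\E \nm{X - e}_2^2 \leq \sum_l \frac{ \mu_l^2 }{ k_l } \leq \frac{w_0}{b} \sum_l \sqrt{t_l} \, \mu_l = \frac{w_0^2}{b} .
\]
\halmos

We record three consequences, in each of which $w$ is allowed to decrease to $W(e)$.
Let $X'$ be an independent copy of $X$.
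By \eqref{eq:T}, the span of $X$ and $X'$ lies in $T_{2b+6} \subseteq \SI_{2b+8}$.

Suppose $A$ has the RIP of order $2b+8$.
On this span, the symmetric form $\ip{Au}{Av} - \ip{u}{v}$ has norm at most $\delta$.
Therefore
\[
\nm{Ae}_2^2 = \E \ip{AX}{AX'} \geq \nm{e}_2^2 - \delta \, \E \big[ \nm{X}_2 \nm{X'}_2 \big] \geq \nm{e}_2^2 - \delta \, \E \nm{X}_2^2 ,
\]
which gives
\begin{equation}\label{eq:low2}
\nm{Ae}_2^2 \geq (1 - \delta) \nm{e}_2^2 - \frac{\delta}{b} W(e)^2 .
\end{equation}

Suppose instead that $A$ is as in Theorem \ref{thm:l1}.
By Jensen's inequality, $\E \nm{AX}_1 \geq c_- \nm{e}_2$ and $\E \nm{A(X - e)}_1 \leq \E \nm{A(X - X')}_1 \leq c_+ \E \nm{X - X'}_2$.
Therefore
\begin{equation}\label{eq:low1}
\nm{Ae}_1 \geq c_- \nm{e}_2 - c_+ \sqrt{2/b} \; W(e) .
\end{equation}

Lastly, for $b = 1$ we have $X \in \SI_6$, so $\ip{\eta}{Ae} \leq \omega \E \nm{X}_2$.
Therefore
\begin{equation}\label{eq:noise}
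\ip{\eta}{Ae} \leq \omega \, ( \nm{e}_2 + W(e) ) .
\end{equation}

\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:l1}:}
Choose $\theta \in \SI$ with $R(x - \theta) = \Ec(x)$, and put $e = \xh - x$.
Since $x$ is feasible, \eqref{eq:a} gives
\[
R(\xh) \leq R(x) \leq \ip{a}{\theta} + \Ec(x) .
\]
Since $W(\theta) = 0$, we have $W(e) \leq W(\xh) + W(x - \theta)$.
By Lemma \ref{lem:W} and \eqref{eq:a},
\begin{eqnarray}
W(e) & \leq & 12 \kappa \big[ R(\xh) - \ip{a}{\xh} + \Ec(x) - \ip{a}{x - \theta} \big] \nonumber \\
& \leq & 12 \kappa \big[ - \ip{a}{e} - 2 \ip{a}{x - \theta} + 2 \Ec(x) \big] \nonumber \\
& \leq & 12 \kappa \big[ K \nm{e}_2 + 4 \Ec(x) \big] . \label{eq:cone}
\end{eqnarray}

In Theorem \ref{thm:main} we have $\nm{Ae}_2 \leq 2 \epsilon$, so \eqref{eq:low2} implies
\[
\sqrt{1 - \delta} \, \nm{e}_2 \leq 2 \epsilon + \sqrt{\delta/b} \; W(e) .
\]
Together with \eqref{eq:cone}, this gives $\gamma \nm{e}_2 \leq 2 \epsilon + 48 \kappa \sqrt{\delta/b} \, \Ec(x)$.
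Condition \eqref{eq:cond} is equivalent to $\gamma > 0$, so \eqref{eq:bound} follows.

In Theorem \ref{thm:l1} we have $\nm{Ae}_1 \leq 2 \epsilon$.
The conclusion follows in the same way from \eqref{eq:low1} and \eqref{eq:cone}, because $12 \sqrt2 < 17$.
\halmos

\textbf{Proof of Theorem \ref{thm:pen}:}
Take $\theta = x$ and $b = 1$.
Put $e = \xh - x$ and $G = R(\xh) - \ip{a}{\xh} \geq 0$.
By Lemma \ref{lem:W} and \eqref{eq:a},
\[
W(e) = W(\xh) \leq 12 \kappa G , \qquad R(x) - R(\xh) = - \ip{a}{e} - G \leq K \nm{e}_2 - G .
\]
Compare the values of the objective at $\xh$ and at $x$, and use \eqref{eq:noise} with $\omega \leq \lambda/(24 \kappa)$.
This gives
\[
\frac12 \nm{Ae}_2^2 \leq \ip{\eta}{Ae} + \lambda ( R(x) - R(\xh) )
\leq \frac{25}{24} \lambda K \nm{e}_2 - \frac{\lambda}{2} G .
\]
The left side is nonnegative, so $G \leq (25/12) K \nm{e}_2$ and $W(e) \leq 25 \kappa K \nm{e}_2$.
Now \eqref{eq:low2} yields
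\[
\nm{Ae}_2^2 \geq \big( 1 - \delta ( 1 + 625 \kappa^2 K^2 ) \big) \nm{e}_2^2 \geq \frac12 \nm{e}_2^2 .
\]
Hence $\frac14 \nm{e}_2^2 \leq \frac{25}{24} \lambda K \nm{e}_2$, and so $\nm{e}_2 \leq 5 K \lambda$.
\halmos

\end{document}
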